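# Monotone Circuits for One Threshold Neuron: A Nearly Quartic Formula Lower Bound and a Trade-Off with Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study the cost of converting a linear threshold neuron with fan-in $\Delta$ and positive $b$-bit weights to a monotone boolean circuit. For every $b\le\Delta$, some such neuron needs monotone formulas of size $\Omega(\Delta^2b^2/\log^{11}\Delta)$. For $b=\Delta$ this is $\Delta^{4-o(1)}$, whereas the best published bound known to us for any threshold function is quadratic. We also consider monotone circuits of size $S$ with unbounded AND gates and $d$ levels of binary OR gates. For $b\le\Delta^{1/2-\epsilon}$ we construct a neuron that forces $2^d\log S\ge\Delta b/\mathrm{polylog}\,\Delta$, and we give circuits that match this up to polylogarithmic factors. In this range the exponential dependence on accuracy in the conversion of Shawe-Taylor, Anthony and Kern cannot be removed from a monotone circuit without adding levels of OR gates.*

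**Keywords**—Threshold neurons, Monotone circuits, Formula size, Communication complexity, Accuracy, Lower bounds.

## 1. INTRODUCTION

A natural way to measure the power of a neural network is to replace each neuron by a boolean circuit and count the cost. The cost depends on how many inputs a neuron has and on how accurately its weights are given. This paper proves lower bounds in terms of both quantities.

Shawe-Taylor, Anthony and Kern (1992) used such a replacement to place their network classes $NN_k$ between $NC_k$ and $AC_k$. After removing negative weights, they convert a threshold neuron with fan-in $\Delta$ and $b$ bits of accuracy by means of a communication protocol (their Proposition 3.3). The resulting circuit is a monotone tree with $\log\Delta$ levels of binary OR gates, large AND gates, and size at most $2\Delta^{b+\log\Delta+1}$. Their restrictions on fan-in and accuracy come from this size bound. We ask how far the conversion can be improved while it remains monotone.

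Our first result concerns trees. For every $b\le\Delta$ there is a neuron whose monotone formulas have size

$$\Omega\!\left(\Delta^2b^2/\log^{11}\Delta\right).$$

Up to logarithmic factors, this is the classical bound for the majority of $\Delta b$ variables, as though each bit of each weight were a separate input. The weights of this neuron are partly random.

Our second result concerns monotone circuits with the same gates as the 1992 conversion, but with unrestricted fan-out. For fixed $\epsilon>0$ and $b\le\Delta^{1/2-\epsilon}$ we give an explicit neuron for which size $S$ and $d$ levels of OR gates require

$$2^d\log S\ \ge\ \Delta b/(\log\Delta)^{O(1)}.$$

Conversely, $\lceil\log\Delta\rceil+i$ levels always allow size $2^{O(b/2^i)}\Delta^{O(1)}$ when $2^i\le b\le\Delta$. Thus, up to polylogarithmic factors in the exponent, the 1992 size bound is optimal for its number of OR levels in this range, and each further level halves the exponent.

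The best published lower bound that we know on the monotone formula size of any threshold function is the $\Omega(\Delta^2)$ of Khrapchenko (1971). Counting does no better, since there are only $2^{O(\Delta^2)}$ threshold functions. In the other direction, Valiant (1984) gave monotone formulas of size $O(\Delta^{5.3})$ for majority. Beimel and Weinreb (2006) gave monotone circuits of polynomial size and binary depth $O(\log^2\Delta)$ for arbitrary positive weights.

Stronger lower bounds are known in restricted models. Chen, Oliveira and Servedio (2017) proved exponential bounds for monotone majority circuits of constant depth. Hosaka et al. (1997) and de Colnet (2020) proved bounds of $2^{\Omega(\sqrt\Delta)}$ for ordered decision diagrams and for decomposable circuits. Those two models allow negation, but a certificate in them uses each variable only once. Our trade-off allows each variable to be used polynomially often.

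Both of our neurons compare a number $y$ with $w\cdot x+v\cdot X$, where $v\cdot X$ is a number written with about $b$ digits. On inputs at the threshold, the comparison depends on a constant fraction of these digits. A small part of a circuit cannot evaluate $w\cdot x$ well enough to recover $v\cdot X$ from $y$. We show that a monotone function without this information can check only a few digits. The circuit must therefore repeat the work on $x$ many times.

Section 2 fixes terminology and quotes the results we use. Section 3 contains the upper bound and three tools. Section 4 constructs the two neurons, and Section 5 proves the lower bounds. Section 6 discusses their limits.

## 2. DEFINITIONS

### 2.1. Neurons and Circuits

Logarithms have base 2. A *neuron* of *fan-in* $\Delta$ and *accuracy* $b$ is a function $f:\{0,1\}^\Delta\to\{0,1\}$ with $f(z)=1$ if and only if $\sum_i w_iz_i\ge\theta$. Here the $w_i$ are positive integers below $2^b$ and $\theta$ is an integer.

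A *formula* is a tree of binary AND and OR gates whose leaves are variables, negated variables or constants. Its *size* is its number of leaves. A formula or circuit is *monotone* if it contains no negations.

A *semi-unbounded circuit* is a monotone circuit with binary OR gates and AND gates of any fan-in. Its *size* is its number of nodes. The *OR-depth* of a node is the largest number of OR gates on a path ending at that node, and the OR-depth of the circuit is that of its output.

If a node of OR-depth $d$ has value 0, there is a set of at most $2^d$ inputs that are off and whose being off forces the value 0. To find it, follow one zero input of each AND gate and both inputs of each OR gate. We call this set a *certificate*.

### 2.2. Approximation by Polynomials

We use the following theorem of Reichardt (2011), combined with Beals et al. (2001) and standard error reduction (Buhrman et al., 2007).

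*There is a constant $c_0$ such that, for every formula of size $s$ and every $0<\eta\le1/2$, some real polynomial of degree at most $c_0\sqrt s\log(1/\eta)$ is within $\eta$ of the formula on every boolean input.*

### 2.3. Communication Protocols

In the *monotone Difference Problem* for $f$, Alice holds an input with value 0 and Bob holds one with value 1. They must find a coordinate that is off for Alice and on for Bob. This is the problem that the 1992 protocol solves. Its communication complexity equals the least depth of a monotone formula for $f$, with Bob's bits corresponding to OR gates (Karchmer & Wigderson, 1988).

The same correspondence gives the following fact. Suppose that $f$ is computed by a tree of AND and OR gates whose leaves are arbitrary functions $G_1,\dots,G_L$. Then $f^{-1}(1)\times f^{-1}(0)$ is partitioned into rectangles $A_i\times B_i$, possibly empty, with $G_i=1$ on $A_i$ and $G_i=0$ on $B_i$. One starts at the root, splitting the first factor at OR gates and the second at AND gates.

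## 3. PRELIMINARY RESULTS

We start with the upper bound. It adapts the carry computation of Beimel and Weinreb (2006) to a larger base.

**PROPOSITION 3.1.** *Let $1\le k\le b$. Every neuron of fan-in $\Delta$ and accuracy $b$ has a semi-unbounded circuit of OR-depth at most $\lceil\log(k\Delta)\rceil$ and size $O(k\Delta^4\,8^{\lceil b/k\rceil})$.*

*Proof.* Put $\beta=2^{\lceil b/k\rceil}$ and write $w_i=\sum_{j<k}w_{ij}\beta^j$ with $0\le w_{ij}<\beta$. We may assume $0\le\theta\le\Delta\beta^k$. Write $\Delta\beta^k-\theta=\sum_{j<k}\theta_j\beta^j$ with integers $0\le\theta_j\le\Delta\beta$.

Start a counter at 0. In round $j=0,\dots,k-1$, add the terms $w_{ij}z_i$ one at a time, then add $\theta_j$ and divide by $\beta$, rounding down. The final value is $\lfloor(w\cdot z+\Delta\beta^k-\theta)/\beta^k\rfloor$, which is at least $\Delta$ exactly when $f(z)=1$. The counter is at most $4\Delta$ between rounds and never exceeds $B=4\Delta\beta$.

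Merge the end of each round with its last addition, and cap all values at $B$. This gives $k\Delta$ steps on $\{0,\dots,B\}$, each nondecreasing in the counter and in one input bit.

For an interval $I$ of steps, let $R_I(c,c'')$ state that these steps take the value $c$ to at least $c''$. For a single step this is a constant or a variable. If $I$ consists of $I'$ followed by $I''$, then

$$R_I(c,c'')=\bigwedge_{c'=0}^{B}\bigl(R_{I'}(c,c'+1)\vee R_{I''}(c',c'')\bigr).$$

Indeed, the first alternative holds exactly for those $c'$ below the true intermediate value, and the second is monotone in $c'$. Repeated halving gives the stated OR-depth with $O(k\Delta B^3)$ nodes. ■

The next decomposition is of a standard kind (Impagliazzo, Meka, & Zuckerman, 2012; Tal, 2017).

**PROPOSITION 3.2.** *Let $L\ge s\ge2$. A monotone formula of size $L$ is equivalent to a tree of AND and OR gates with at most $14L/s$ leaves, each of which is a monotone formula of size at most $s$.*

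*Proof.* Call a node heavy if it has more than $s/2$ leaves below it, and light otherwise. Heavy nodes with no heavy child have disjoint subtrees of size at most $s$. Their number $n_0$ is at most $2L/s$. Fewer than $n_0$ nodes have two heavy children, so the nodes with exactly one heavy child form at most $2n_0$ maximal paths.

Cut each path into segments, closing a segment as soon as its light subtrees have more than $s/2$ leaves in total. There are at most $2L/s+2n_0$ segments, each with at most $s$ such leaves.

A segment is a monotone function of the value $z$ entering it from below. It therefore equals $G_0\vee(G_1\wedge z)$, where $G_a$ is obtained by substituting $a$ for $z$ and simplifying. Making these replacements leaves a tree with at most $n_0+2(2L/s+2n_0)\le14L/s$ leaves of the required kind. ■

Let $g:\{0,1\}^r\to\{0,1\}$ be monotone. We call position $j$ *critical* at $p$ if either

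- $g(p)=1$ and $g(p_1,\dots,p_{j-1},0,1,\dots,1)=0$, or
- $g(p)=0$ and $g(p_1,\dots,p_{j-1},1,0,\dots,0)=1$.

Let $n(p)$ be the number of critical positions. The following is a version of the coding argument of Paturi, Pudlák and Zane (1999).

**PROPOSITION 3.3.** *For uniformly random $p$, each $a\in\{0,1\}$ and each $k\ge1$,*

$$\mathbb E\left[\mathbf 1\{g(p)=a\}\binom{n(p)}{k}\right]\le1.$$

*Proof.* By duality we may take $a=1$. Reveal the bits of $p$ in order, and call $j$ dangerous if $g(p_1,\dots,p_{j-1},0,1,\dots,1)=0$. This is decided before $p_j$ is revealed.

If $g(p)=1$, the dangerous positions are the critical ones, and monotonicity forces $p_j=1$ at each of them. Hence $\Pr[g(p)=1,\ n(p)\ge i]\le2^{-i}$. Since $\binom nk=\sum_{i=k}^n\binom{i-1}{k-1}$, the expectation is at most $\sum_{i\ge k}\binom{i-1}{k-1}2^{-i}=1$. ■

Finally, we show that a random subset sum conceals a small shift. The use of subset sums for pseudorandomness goes back to Impagliazzo and Naor (1996). Tal (2017) and Kabanets et al. (2020) use approximating polynomials against formulas in a similar way.

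**PROPOSITION 3.4.** *Let $m,M,N$ be positive integers with $N\le\min(4mM,\,2^{m/20})$. There is $w\in\{1,\dots,M\}^m$ with the following property. Let $F:\{0,1\}^m\times\mathbb Z_N\to\{0,1\}$, and suppose that each $F(\cdot,y)$ is pointwise within $\eta\le1$ of a polynomial of degree at most $m/100$. Then for uniformly random $x$ and every integer $t\ge0$,*

$$\bigl|\mathbb E\,F(x,w\cdot x+t)-\mathbb E\,F(x,w\cdot x)\bigr|\le2\eta+4\cdot2^{-m/20}+101\,mt/M.$$

*Proof.* Write $\mathbf e(\phi)=e^{2\pi i\phi}$ and $\chi_U(x)=(-1)^{\sum_{l\in U}x_l}$. Throughout, $U$ ranges over sets of size at most $m/100$. Represent frequencies by integers $\xi\in(-N/2,N/2]$, and call $\xi$ high if $|\xi|\ge N/M$. Put

$$\gamma(U,\xi)=\mathbb E_x\,\chi_U(x)\,\mathbf e(\xi\,w\cdot x/N).$$

The expectation factors over the coordinates, so $|\gamma(U,\xi)|\le\prod_{l\notin U}|\cos(\pi\xi w_l/N)|$.

Choose the $w_l$ independently and uniformly. For high $\xi$, summing a geometric series gives

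$$|\mathbb E\,\mathbf e(\xi w_l/N)|\le\frac1{M|\sin(\pi\xi/N)|}\le\frac12.$$

Thus $\mathbb E\cos^2(\pi\xi w_l/N)\le3/4$, and so $\mathbb E|\cos(\pi\xi w_l/N)|\le\sqrt3/2$. There are at most $2^{0.081m}$ sets $U$, and $(\sqrt3/2)^{0.99}\le2^{-0.205}$. We can therefore fix $w$ such that

$$\sum_{\xi\text{ high}}\ \sum_U|\gamma(U,\xi)|\le2^{(0.05+0.081-0.205)m}\le2^{-m/20}.\tag{1}$$

Let $\Pi(x,y)=\sum_Uc_U(y)\chi_U(x)$ consist of the approximating polynomials. We have $|\Pi|\le2$ and hence $|c_U(y)|\le2$. So $c_U(y)=\sum_\xi\hat c_U(\xi)\mathbf e(\xi y/N)$ with $|\hat c_U(\xi)|\le2$.

The function $\psi(t)=\mathbb E_x\Pi(x,w\cdot x+t)$ on $\mathbb Z_N$ has Fourier coefficients

$$\hat\psi(\xi)=\sum_U\hat c_U(\xi)\gamma(U,\xi).$$

By (1), the high frequencies contribute at most $4\cdot2^{-m/20}$ to $|\psi(t)-\psi(0)|$.

There are at most $8m$ other frequencies. Each has $|\hat\psi(\xi)|\le2$, because $|\psi|\le2$, and each has $|\mathbf e(\xi t/N)-1|\le2\pi t/M$. Together they contribute at most $32\pi mt/M\le101mt/M$. Replacing $\Pi$ by $F$ costs a further $2\eta$. ■

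## 4. CONSTRUCTION OF THE NEURONS

From now on $\Delta$ is sufficiently large and $\lambda=\log\Delta$. Both neurons have the form

$$f(x,y,X)=1\iff w\cdot x+v\cdot X\ge y,\tag{2}$$

where $w$ and $v$ are vectors of positive integers. The arguments are supplied as follows.

- Each of the $m$ coordinates of $x$ is given in binary.
- The number $y\in\{0,\dots,N-1\}$, where $N$ is a power of two, is given by the binary digits of $N-1-y$.
- Each coordinate of $X\in\{0,\dots,W\}^r$ is given in unary, by $W$ inputs of weight $v_j$ of which the first $X_j$ are on.

Thus (2) is a neuron with positive weights and threshold $N-1$. We bring the fan-in up to $\Delta$ with extra inputs of weight 1, which are always kept off. Every node of a monotone circuit is a nondecreasing function of $X$.

### 4.1. A Neuron with Random Weights

Suppose $\lambda^3\le b\le\Delta$. Let $r=2^\ell$ be the largest power of two not exceeding $\min(b/4,\ \Delta/(100\lambda^2))$. Then

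$$r\ge\lambda^3/8,\qquad r\ge b/(200\lambda^2).\tag{3}$$

Take $x\in\{0,1\}^m$ with $m=\lfloor\Delta/2\rfloor$, and put

$$W=3\ell^2,\qquad v_j=2^{r-j},\qquad M=2^{3r}.$$

Let $N$ be the least power of two that is at least $(m+1)M$. Then $N\le4mM$ and $\log N\le3r+\lambda+1\le\min(b,m/20)$. Choose $w$ by Proposition 3.4. All weights in (2) are below $2^b$, and there are $m+\log N+rW\le\Delta$ inputs.

A *dyadic interval* is a subset of $\{1,\dots,r\}$ of the form $\{i2^h+1,\dots,(i+1)2^h\}$. Let $\Omega$ be the set of triples $\omega=(x,u,p)$, where $x\in\{0,1\}^m$, $p\in\{0,1\}^r$, and $u$ assigns a number $u_I\in\{0,\dots,2\ell-1\}$ to each dyadic interval $I$. Define

$$X(u,p)_j=p_j+\sum_{I\ni j}u_I.$$

This is at most $1+(\ell+1)(2\ell-1)\le W$. The numbers $u_I$ allow all digits after a given position to be raised while hardly changing the distribution. The device is borrowed from Dwork et al. (2010).

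For $a\in\{0,1\}$ and $X=X(u,p)$, put

$$z_a(\omega)=(x,\ w\cdot x+v\cdot X+1-a,\ X).$$

Since $v\cdot X+1\le2^{2r}<M$, the middle entry is below $N$. Clearly $f(z_a(\omega))=a$.

Let $G$ be a monotone function of the inputs. We call $j$ *critical for $G$ at $z_a(\omega)$* if it is critical at $p$ for the monotone function

$$g(p')=G(x,y,X(u,p')),$$

where $x$, $u$ and $y$ keep the values they have in $z_a(\omega)$. The notion depends on $\omega$ itself, and not only on the input that it produces.

**PROPOSITION 4.1.** *There is a bipartite graph on two copies of $\Omega$ with at least $r|\Omega|/4$ edges, labelled by positions, such that:*

*(i) no vertex meets two edges with the same label;*

*(ii) if $(\omega,\omega')$ has label $j$, and a monotone $G$ satisfies $G(z_1(\omega))=1$ and $G(z_0(\omega'))=0$, then $j$ is critical for $G$ at both $z_1(\omega)$ and $z_0(\omega')$.*

*Proof.* For each $j$, fix a partition $D_j$ of $\{j+1,\dots,r\}$ into at most $\ell$ dyadic intervals, using the binary expansion of $r-j$. Suppose that $\omega=(x,u,p)$ has $p_j=1$ and $u_I<2\ell-1$ for all $I\in D_j$. Obtain $\omega'=(x,u',p')$ by setting $p_j$ to 0 and adding 1 to $u_I$ for each $I\in D_j$. Join $\omega$ to $\omega'$ with label $j$.

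For each $j$ this map is injective, which gives (i). It is defined on at least a fraction $\frac12(1-\frac{\ell}{2\ell})=\frac14$ of $\Omega$, which gives the number of edges.

The vector $X'=X(u',p')$ arises from $X=X(u,p)$ by lowering digit $j$ by one and raising every later digit by one. Such trades also occur in the hard distributions of Chen et al. (2017). We get

$$v\cdot X'=v\cdot X-2^{r-j}+(2^{r-j}-1)=v\cdot X-1.$$

Hence $z_1(\omega)$ and $z_0(\omega')$ have the same $x$ and the same $y$. Moreover, coordinate by coordinate,

$$X\bigl(u,(p_1,\dots,p_{j-1},0,1,\dots,1)\bigr)\le X',\qquad X\bigl(u',(p_1,\dots,p_{j-1},1,0,\dots,0)\bigr)\ge X.$$

By monotonicity, $G$ is 0 at the first of these vectors and 1 at the second. This proves (ii). ■

Put $k=2\ell+6$ and $s=c_1\Delta^2/\lambda^5$, where $c_1>0$ is a sufficiently small absolute constant.

**PROPOSITION 4.2.** *Let $G$ be a monotone formula of size at most $s$, and let $a\in\{0,1\}$. The fraction of $\omega\in\Omega$ for which $G(z_a(\omega))=a$ and at least $2k$ positions are critical for $G$ at $z_a(\omega)$ is at most $1/(32r^2)$.*

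*Proof.* Fix $u$, $p$ and a set $J$ of $k$ positions. For arbitrary $x$ and $y$, let $F_{u,p,J}(x,y)$ indicate that the function $g(p')=G(x,y,X(u,p'))$ has $g(p)=a$ and that every position of $J$ is critical at $p$.

For fixed $y$, this is a conjunction of $k+1$ restrictions of $G$ or of its negation. It is therefore a formula in $x$ of size at most $(k+1)s$. Take $\eta=r^{-k}/4$. By Section 2.2, the formula is within $\eta$ of a polynomial of degree at most

$$c_0\sqrt{(k+1)s}\,(k\ell+2)=O(\sqrt{c_1}\,\Delta).$$

This is at most $m/100$ when $c_1$ is small enough.

Apply Proposition 3.4 with $t=v\cdot X(u,p)+1-a\le2^{2r}$. It gives

$$\mathbb E_xF_{u,p,J}(x,w\cdot x+t)-\mathbb E_xF_{u,p,J}(x,w\cdot x)\le\tfrac12r^{-k}+4\cdot2^{-m/20}+101m2^{-r}\le r^{-k}.$$

The last inequality holds because $k\log r=O(\lambda^2)$, whereas $r\ge\lambda^3/8$.

Now sum over the at most $r^k$ sets $J$, and average over $u$ and $p$. The first term becomes

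$$\mathbb E_\omega\left[\mathbf 1\{G(z_a(\omega))=a\}\binom{n_\omega}{k}\right],\tag{4}$$

where $n_\omega$ counts the critical positions. In the second term $y=w\cdot x$, so the function $g$ is determined by $x$ and $u$ and is independent of $p$. By Proposition 3.3 that term becomes at most 1. Thus (4) is at most 2.

Since $\binom{2k}k\ge2^k$, Markov's inequality bounds the required fraction by $2^{1-k}=1/(32r^2)$. ■

### 4.2. A Neuron with Geometric Weights

The parameters in this subsection are chosen afresh. Fix $0<\epsilon<1/2$ and suppose $6\lambda\le b\le\Delta^{1/2-\epsilon}$. Put $\sigma=\lceil\lambda^{1/\epsilon}\rceil$, and take a prime $P$ with $\lambda\sigma^2<P\le4\lambda\sigma^2$. Let $\kappa$ be the largest integer with $P^{\kappa+2}\le\Delta/(10\lambda)$. Put

$$m=P^{\kappa+2},\qquad \nu=P^\kappa,\qquad r=\lfloor b/(2\lambda)\rfloor,\qquad q=4r.$$

Then

$$\nu\ge\Delta/(10\lambda P^3),\qquad r\ge b/(4\lambda),\qquad q^r\le2^{b/4}.\tag{5}$$

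Since $\log P/\log\sigma\to2+\epsilon$, we have $\sigma^\kappa=\Delta^{1/(2+\epsilon)-o(1)}\ge r$. So we can choose distinct points $\alpha_1,\dots,\alpha_r\in\{1,\dots,\sigma\}^\kappa$. In $\mathbb F_P^{\kappa+2}$ define

$$h_j=(\alpha_j,\ |\alpha_j|^2,\ 1),\qquad \tau_j=(-2\alpha_j,\ 1,\ |\alpha_j|^2),$$

where $|\cdot|$ is the Euclidean norm. Then $h_l\cdot\tau_j=|\alpha_l-\alpha_j|^2$. As an integer this is below $\kappa\sigma^2<P$, so it vanishes modulo $P$ only for $l=j$. These are matching vectors of the kind used for locally decodable codes (Dvir, Gopalan, & Yekhanin, 2011).

Let $H_j$ be the hyperplane $\{\rho:h_j\cdot\rho=0\}$. Index the coordinates of $x$ by the $m$ points $\rho\in\mathbb F_P^{\kappa+2}$, and put

$$w_\rho=1+\sum_{j:\,\rho\in H_j}q^{r-j},\qquad v_j=Pq^{r-j},\qquad W=q-1,\qquad N=2^b.$$

Each $x_\rho$ ranges over $\{0,\dots,Q-1\}$, where $Q\le\Delta^2$ is the least power of two that is at least $2rqm$.

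The number of inputs is $m\log Q+b+rW\le\Delta$. Also $w_\rho\le q^r$, so

$$w\cdot x+v\cdot X+1\le(mQ+P)q^r\le\Delta^42^{b/4}<2^b.$$

In particular, the neuron has accuracy $b$.

**PROPOSITION 4.3.** *For each $j$ there are $\nu$ vectors $\mu\in\{-1,0,1\}^m$, with pairwise disjoint supports, such that $w\cdot\mu=v_j$.*

*Proof.* The hyperplane $H_j$ is a disjoint union of $\nu$ lines in direction $\tau_j$. For each such line $\Lambda$, let $\Lambda'$ be its translate by the last unit vector, and put $\mu=\mathbf 1_\Lambda-\mathbf 1_{\Lambda'}$. The translates lie outside $H_j$, so the supports are disjoint.

Both lines have $P$ points, and each meets every $H_l$ with $l\ne j$ exactly once. These contributions to $w\cdot\mu$ cancel, leaving $Pq^{r-j}$. ■

Let $\Omega$ now be the set of all pairs $\omega=(x,X)$, and put

$$z(\omega)=(x,\ w\cdot x+v\cdot X+1,\ X).$$

Then $f(z(\omega))=0$. If $X_j<q-1$, let $z^j(\omega)$ have the same $x$ and $y$, with $X$ replaced by

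$$(X_1,\dots,X_{j-1},X_j+1,0,\dots,0).$$

This raises $v\cdot X$ by at least $P$, so $f(z^j(\omega))=1$.

For a node $G$ with $G(z(\omega))=0$, call $j$ *critical for $G$ at $\omega$* if $X_j<q-1$ and $G(z^j(\omega))=1$.

**PROPOSITION 4.4.** *Let $G$ be a node of a semi-unbounded circuit, of OR-depth at most $\log(\nu/2)$, and let $J$ be a set of $K$ positions. Let $T$ be the set of $\omega$ for which $G(z(\omega))=0$ and every position of $J$ is critical for $G$. Then $|T|\le3(2r)^{-K}|\Omega|$.*

*Proof.* For each $\omega\in T$, fix a certificate of $G(z(\omega))=0$ with at most $\nu/2$ inputs. For each $j\in J$, independently choose a random vector $\mu_j$ from Proposition 4.3.

With probability at least $1/2$, a given certificate contains no bit of any $x_\rho$ with $\rho$ in the support of $\mu_j$. We can therefore fix the $\mu_j$ so that the certificates of a set $T'\subseteq T$, with $|T'|\ge2^{-K}|T|$, avoid all their supports.

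Consider the map

$$\varphi(x,X)=\Bigl(x+\sum_{j\in J}X_j\mu_j,\ (X_l)_{l\notin J}\Bigr).$$

Since $w\cdot\mu_j=v_j$, the image determines $w\cdot x+v\cdot X$, and hence $y$.

We claim that $\varphi$ is injective on $T'$. Suppose that distinct elements $\omega=(x,X)$ and $\omega'=(x',X')$ of $T'$ have the same image. Then $X\neq X'$, and their first differing position $j$ lies in $J$. By symmetry assume $X_j<X'_j$. Compare $z^j(\omega)$ with $z(\omega')$:

- they have the same $y$;
- their $x$-parts agree outside the supports of the chosen vectors;
- the $X$-part of $z^j(\omega)$ is at most $X'$ in every coordinate.

So every input in the certificate of $\omega'$ is off in $z^j(\omega)$. This gives $G(z^j(\omega))=0$, although $j$ is critical at $\omega$. The claim follows.

Each of the first $m$ coordinates of $\varphi$ takes at most $Q+2rq\le Q(1+1/m)$ values. Hence $|T'|\le3Q^mq^{r-K}=3q^{-K}|\Omega|$. Since $q=4r$, this gives the stated bound on $|T|$. ■

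## 5. COMPLEXITY RESULTS

We first combine Proposition 4.2 with the counting argument of Khrapchenko (1971).

**THEOREM 5.1.** *There is a constant $c>0$ such that, for all sufficiently large $\Delta$ and all $1\le b\le\Delta$, some neuron of fan-in $\Delta$ and accuracy $b$ has no monotone formula of size less than*

$$c\,\Delta^2b^2/\log^{11}\Delta.$$

*Its monotone Difference Problem has communication complexity at least $2\log\Delta+2\log b-O(\log\log\Delta)$.*

*Proof.* If $b<\lambda^3$, Khrapchenko's $\Omega(\Delta^2)$ bound for majority suffices. Otherwise take the neuron and notation of Section 4.1, and a monotone formula of size $L$ computing it.

By Proposition 3.2, the formula is equivalent to a tree whose leaves $G_1,\dots,G_{L'}$ are monotone formulas of size at most $s$, where $L'\le\max(1,14L/s)$. We show that

$$L'\ge(r/16k)^2.\tag{6}$$

We may assume $L'\le r^2$. Apply Section 2.3 to the pairs $(z_1(\omega),z_0(\omega'))$. It partitions $\Omega\times\Omega$ into rectangles $A_i\times B_i$ such that $G_i(z_1(\omega))=1$ for $\omega\in A_i$ and $G_i(z_0(\omega'))=0$ for $\omega'\in B_i$.

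In the graph of Proposition 4.1, delete every vertex for which the event in Proposition 4.2 occurs for some $G_i$. Here we use $a=1$ on the first side and $a=0$ on the second. At most $|\Omega|/32$ vertices are deleted from each side. Since all degrees are at most $r$, at least $r|\Omega|/8$ edges remain.

The label of an edge in $A_i\times B_i$ is critical for $G_i$ at both ends. So each remaining vertex meets fewer than $2k$ edges of that rectangle. The rectangle therefore contains at most

$$2k\min(|A_i|,|B_i|)\le2k\sqrt{|A_i||B_i|}$$

remaining edges. By the Cauchy–Schwarz inequality and $\sum_i|A_i||B_i|=|\Omega|^2$,

$$\frac{r|\Omega|}8\le2k\sum_i\sqrt{|A_i||B_i|}\le2k\sqrt{L'}\,|\Omega|.$$

This proves (6).

By (3), the right side of (6) exceeds 1. Hence

$$L\ge\frac{s}{14}\left(\frac r{16k}\right)^2=\Omega\!\left(\frac{\Delta^2}{\lambda^5}\cdot\frac{b^2}{\lambda^4}\cdot\frac1{\lambda^2}\right).$$

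A formula of depth $d$ has at most $2^d$ leaves, so the communication bound follows from Section 2.3. ■

The second proof finds a small part of the circuit that is responsible for many digits. In this it follows the pattern of the time–space trade-offs of Borodin and Cook (1982).

**THEOREM 5.2.** *For every $0<\epsilon<1/2$ there is a constant $C$ with the following property. For all sufficiently large $\Delta$ and all $1\le b\le\Delta^{1/2-\epsilon}$, there is a neuron of fan-in $\Delta$ and accuracy $b$ such that every semi-unbounded circuit for it, of size $S$ and OR-depth $d$, satisfies*

$$2^d\log S\ge\Delta b/\log^C\Delta.$$

*Proof.* If $b<6\lambda$, take the OR of all the inputs. The only certificate of its zero has $\Delta$ inputs, so $2^d\ge\Delta$, which suffices.

Otherwise take the neuron and notation of Section 4.2, and put $d_0=\lfloor\log(\nu/2)\rfloor$. At $x=0$, $X=0$, $y=1$ the neuron has value 0, and turning on any bit of $x$ changes the value. A certificate must contain all these bits. So $2^d\ge m$, and in particular $d\ge d_0$.

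A random $\omega$ has $X_j<q-1$ for all $j$ with probability at least $1-r/q=3/4$. For such an $\omega$, all $r$ positions are critical for the output node. Walk down from the output through nodes that have value 0 at $z(\omega)$, as follows.

- At an AND gate, move to any input with value 0. Every position critical for the gate is critical for this input.
- At an OR gate both inputs have value 0, and every position critical for the gate is critical for one of them. Move to an input that keeps at least half of these positions. The OR-depth falls by at least one.

Stop at the first node of OR-depth at most $d_0$. At most $d-d_0$ halvings have occurred, so this node has at least $K=\lfloor r2^{d_0-d}\rfloor$ critical positions.

Now sum the bound of Proposition 4.4 over all nodes of OR-depth at most $d_0$ and all sets of $K$ positions:

$$\frac34\le S\binom rK\,3(2r)^{-K}\le3S\,2^{-K}.$$

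Thus $K\le\log S+2$, and so $r2^{d_0-d}<\log S+3\le4\log S$. Since $2^{d_0}>\nu/4$, the estimates (5) give

$$2^d\log S\ge\frac{r\nu}{16}\ge\frac{\Delta b}{640\lambda^2P^3}.$$

Finally, $P=\lambda^{O(1/\epsilon)}$. ■

Taking $k=2^i$ in Proposition 3.1 gives the matching upper bound, and we obtain the following.

**THEOREM 5.3.** *Fix $0<\epsilon<1/2$. Let $\Delta$ be sufficiently large, let $b\le\Delta^{1/2-\epsilon}$, and let $i$ be an integer with $0\le i\le\log b$. Let $S_i$ be the least size such that every neuron of fan-in $\Delta$ and accuracy $b$ has a semi-unbounded circuit of at most that size and OR-depth at most $\lceil\log\Delta\rceil+i$. Then*

$$\frac{b}{2^i(\log\Delta)^{O(1)}}\ \le\ \log S_i\ \le\ O\!\left(\frac b{2^i}+\log\Delta\right).$$

*In particular, the OR-depth needed in the worst case for size polynomial in $\Delta$ is $\log\Delta+\log b\pm O(\log\log\Delta)$. The implied constants may depend on $\epsilon$ and on the polynomial.* ■

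## 6. CONCLUSIONS

We have shown that accuracy has a polynomial price in the monotone simulation of a single neuron. Formulas pay at least a factor of about $b^2$ on top of $\Delta^2$. For $b\le\Delta^{1/2-\epsilon}$, semi-unbounded circuits of polynomial size pay about $\log b$ extra levels of OR gates, and this is tight.

Shawe-Taylor et al. (1992) allow threshold networks with $n$ inputs to have unlimited accuracy provided that the fan-in is $O((\log n)^{1-\epsilon})$. Theorem 5.2 explains why their conversion needs a restriction of this kind. With unlimited accuracy, a monotone circuit of OR-depth $\lceil\log\Delta\rceil$ for one neuron can require size $2^{\Delta^{1/2-o(1)}}$. Any conversion that replaces every such neuron by a circuit of this form and of size polynomial in $n$ therefore needs $\Delta\le(\log n)^{2+o(1)}$.

The results have two main limitations. They concern monotone circuits, so they do not separate the classes $NC_k$, $NN_k$ and $AC_k$. Also, the exponent 4 is below Valiant's exponent 5.3, so we have not shown that weighted neurons need larger monotone formulas than majority does.

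Two questions are left by the proofs. The first is whether the exponent in Theorem 5.1 can be raised beyond that of majority. The second is whether Theorem 5.2 holds for all $b\le\Delta$. This would show that circuits of polynomial size need OR-depth $(2-o(1))\log\Delta$, whereas we have proved $(3/2-o(1))\log\Delta$.

## REFERENCES

Beals, R., Buhrman, H., Cleve, R., Mosca, M., & de Wolf, R. (2001). Quantum lower bounds by polynomials. *Journal of the ACM*, 48, 778–797.

Beimel, A., & Weinreb, E. (2006). Monotone circuits for monotone weighted threshold functions. *Information Processing Letters*, 97, 12–18.

Borodin, A., & Cook, S. (1982). A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11, 287–297.

Buhrman, H., Newman, I., Röhrig, H., & de Wolf, R. (2007). Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 40, 379–395.

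Chen, X., Oliveira, I. C., & Servedio, R. A. (2017). Addition is exponentially harder than counting for shallow monotone circuits. *Proceedings 49th ACM STOC*. arXiv:1508.03061.

de Colnet, A. (2020). A lower bound on DNNF encodings of pseudo-Boolean constraints. *Proceedings SAT 2020*. arXiv:2101.01953.

Dvir, Z., Gopalan, P., & Yekhanin, S. (2011). Matching vector codes. *SIAM Journal on Computing*, 40, 1154–1178.

Dwork, C., Naor, M., Pitassi, T., & Rothblum, G. N. (2010). Differential privacy under continual observation. *Proceedings 42nd ACM STOC*.

Hosaka, K., Takenaga, Y., Kaneda, T., & Yajima, S. (1997). Size of ordered binary decision diagrams representing threshold functions. *Theoretical Computer Science*, 180, 47–60.

Impagliazzo, R., Meka, R., & Zuckerman, D. (2012). Pseudorandomness from shrinkage. *Proceedings 53rd IEEE FOCS*.

Impagliazzo, R., & Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology*, 9, 199–216.

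Kabanets, V., Koroth, S., Lu, Z., Myrisiotis, D., & Oliveira, I. C. (2020). Algorithms and lower bounds for de Morgan formulas of low-communication leaf gates. arXiv:2002.08533.

Karchmer, M., & Wigderson, A. (1988). Monotone circuits for connectivity require super-logarithmic depth. *Proceedings 20th ACM STOC*, 539–550.

Khrapchenko, V. M. (1971). A method of determining lower bounds for the complexity of Π-schemes. *Mathematical Notes*, 10, 474–479.

Paturi, R., Pudlák, P., & Zane, F. (1999). Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*.

Reichardt, B. W. (2011). Reflections for quantum query algorithms. *Proceedings 22nd ACM-SIAM SODA*.

Shawe-Taylor, J. S., Anthony, M. H. G., & Kern, W. (1992). Classes of feedforward neural networks and their circuit complexity. *Neural Networks*, 5, 971–977.

Tal, A. (2017). Formula lower bounds via the quantum method. *Proceedings 49th ACM STOC*.

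Valiant, L. G. (1984). Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 363–366.
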